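\documentclass[11pt, reqno]{amsart}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title[Joint law of running costs and Hamiltonians]{Recovering the joint law of local running costs and kinetic Hamiltonians in a heterogeneous mean field game from one aggregate observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an inverse problem for a viscous mean field game whose agents are not identical. Each agent has its own Hamiltonian $\frac12\kappa(x)|p|^2$ and its own local running cost $F(x,m)$, where $m$ is the total density. The pair $(\kappa,F)$ is distributed according to an unknown law on a function space and is never observed. An experimenter chooses the total mass and a terminal cost common to all agents, and records one number: either the average total cost, or the final mean of one fixed non-constant Lipschitz function. We prove that in a smooth bounded domain of dimension $n\ge2$ either record, known for all smooth terminal costs and all small masses, determines the whole joint law of $(\kappa,F)$. The volatility and the initial profile are common and known, $\kappa$ is uniformly positive and bounded in $C^{2+\alpha}$, and $F$ is uniformly bounded, uniformly Lipschitz and zero at zero density. We assume no analyticity, monotonicity or uniqueness of equilibria, and the set of types may be infinite-dimensional. Unbounded, locally Lipschitz costs are allowed if the recorded equilibria are connected to the vacuum. The proof uses oscillating terminal costs that reduce the game to a choice among finitely many congested lotteries.
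\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mathematical setup}

Let $\Omega\subset\R^n$ be a bounded connected smooth domain with outer normal $\nu$. Put $Q=\overline\Omega\times[0,T]$ and $\Sigma=\p\Omega\times[0,T]$. We fix a volatility $\beta>0$ and a probability density $g\in C^\infty(\overline\Omega)$ with $g>0$ on $\overline\Omega$ and $\p_\nu g=0$, for example the uniform one. These objects are known.

The \emph{type} of an agent is a pair of functions $\theta=(\kappa,F)$. It specifies the kinetic Hamiltonian $\frac12\kappa(x)|p|^2$ and the running cost $F(x,m)$. Types are distributed according to a probability measure $\pi$. The corresponding mean field game (MFG) system is
\begin{equation}\label{main}
\begin{cases}
-\p_tu_\theta-\beta\Delta u_\theta+\frac12\kappa(x)|\nabla u_\theta|^2=F(x,m(x,t)) &\text{in }Q,\\
\p_t\rho_\theta-\beta\Delta\rho_\theta-\dv(\rho_\theta\,\kappa\nabla u_\theta)=0 &\text{in }Q,\\
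m=a\int\rho_\theta\,d\pi(\theta) &\text{in }Q,\\
\p_\nu u_\theta=\p_\nu\rho_\theta=0 &\text{on }\Sigma,\\
u_\theta(\cdot,T)=\psi,\quad \rho_\theta(\cdot,0)=g &\text{in }\Omega.
\end{cases}
\end{equation}
Here $u_\theta$ is the value function of type $\theta$, $\rho_\theta$ is the law of its position, and $m$ is the density of the whole crowd. The inputs are the terminal cost $\psi\in C_c^\infty(\Omega)$ and the total mass $a\in(0,1]$. Neither may depend on the type.

The output is a single real number. We consider two choices,
\begin{equation}\label{outputs}
\int\!\!\int_\Omega u_\theta(x,0)g(x)\,dx\,d\pi(\theta)
\qquad\text{and}\qquad
\frac1a\int_\Omega h(x)m(x,T)\,dx,
\end{equation}
where $h$ is a fixed non-constant Lipschitz function. The first is the average total cost. The second requires no access to costs: for $h(x)=x_1$ it is one coordinate of the final centre of mass. Equilibria are not assumed to be unique, so we let $\mathcal N_\pi(\psi,a)$ and $\mathcal M_\pi(\psi,a)$ be the sets of values that the two quantities take on the solutions of \eqref{main}. The inverse problems of this paper are
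\begin{equation}\label{ip}
\mathcal N_\pi\longrightarrow\pi\qquad\text{and}\qquad\mathcal M_\pi\longrightarrow\pi .
\end{equation}
We prove uniqueness for both when $n\ge2$ and the types lie in the class of Definition~\ref{def:A}. The main requirements of that class are that $\kappa$ is positive and regular, and that $F$ is bounded and Lipschitz with $F(x,0)=0$.

\subsection{Background and motivation}

MFG theory was founded by Huang, Malham\'e and Caines \cite{HMC} and by Lasry and Lions \cite{LL}. The recovery of a game from observations has been studied numerically \cite{DLOY}, by Carleman estimates for the state \cite{KA}, and by high-order linearisation \cite{LMZ,LZ0,LZ}; see also the monograph \cite{LLZ}.

Our starting point is the work of Liu and Zhang \cite{LZ}, whose local case corresponds to a Dirac mass $\pi$. They show that $\kappa$ and a cost $F$ analytic in $m$, with $F(x,0)=0$, are determined by the map $(m_0,\psi)\mapsto(u|_\Sigma,u(\cdot,0))$, where $m_0$ is the initial density. Two features of their formulation are essential for us. The terminal cost is an input, and the mass in $\Omega$ may be any $a\in(0,1]$, the rest of the population being located elsewhere.

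In these works all agents have the same preferences. A real population contains many kinds of agents, who carry no labels, and what can be measured is an average over them. The object to be recovered is then a distribution of preferences. It answers questions that no representative agent can, such as whether those who move cheaply are also those who dislike crowds. Ren, Soedjak and Wang \cite{RSW} recover analytic costs for several populations. There the populations are finitely many and labelled, their initial densities are prescribed separately, and value functions of specified populations are observed. We know of no earlier uniqueness theorem for \eqref{ip}, even for two unlabelled types. Table~\ref{tab} compares the settings.

\begin{table}[htp]
\caption{Some uniqueness results for MFG systems}\label{tab}
\begin{tabular}{|p{1.5cm}|p{3.1cm}|p{4.2cm}|p{4.4cm}|}
\hline
Work & Agents & Unknowns & Output of one experiment\\ \hline
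\cite{LMZ} & One type & Analytic costs & The function $u(\cdot,0)$\\ \hline
\cite{LZ} & One type & $\kappa$, and $F$ analytic or linear non-local & The functions $u|_\Sigma$, $u(\cdot,0)$\\ \hline
\cite{RSW} & Finitely many labelled types & Analytic costs & All functions $u_i(\cdot,0)$, or one of them for special costs\\ \hline
This paper & Unlabelled mixture, $n\ge2$ & Joint law of positive $\kappa$ and local Lipschitz $F$ & One population average\\ \hline
\end{tabular}
\end{table}

Averaging can destroy information that a deterministic inverse problem retains. For the Schr\"odinger equation with a random potential, C\^arstea \cite{Ca} shows that the law of the Dirichlet-to-Neumann map determines the law of the potential, whereas its low-order moments do not. For static choice, the identification of unobserved heterogeneity is a central subject of econometrics \cite{BH,FG,KMMP}. We borrow two ideas from that field. The first is that the expected optimal payoff in a finite menu, as a function of the prices, determines the law of the utility differences \cite{McF}; see \cite{FR} for a version with one observed choice probability. The second is that variation in group size helps to separate social interaction from other effects \cite{Lee}, a difficulty known as the reflection problem \cite{Man}.

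\subsection{Discussion on technical developments}

To determine $\pi$ we must find all correlations
\begin{equation}\label{corr}
\int\varphi(\kappa)\,F(x_1,z_1)\cdots F(x_k,z_k)\,d\pi .
\end{equation}
They involve one agent at several distant points and at densities that are not small. They also have to be distinguished from the influence of different agents on each other. The proof has three ingredients.

First, a terminal cost that oscillates rapidly between $0$ and $-c$ acts as a lottery with prize $c$. Each agent values it with its own risk parameter $\kappa(x)/2\beta$. A common input thus produces a type-dependent terminal cost. Effective data of this kind are familiar in homogenisation \cite{AB}. We concentrate several lotteries in regions of size about $\delta$ and use prizes of order $\log(1/\delta)$. The game then becomes a discrete choice that sorts the agents by $\kappa$.

Second, we take the mass $a=\delta^n$. The density is then of order one only near the lotteries, and only for a time of order $\delta^2$. For $n\ge2$ the running cost is a perturbation of size $\delta^2$, up to logarithms, although $F$ is evaluated at finite densities. We expand in the strength of this perturbation and never differentiate $F$. At order $k$ the interaction between different agents involves only correlations of lower order, so it cancels by induction.

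Third, the width of a lottery can be changed without changing its attraction to leading order. This alters only the congestion met by those who choose it. A mixed difference in $k$ widths isolates \eqref{corr}, up to an invertible fractional integral.

Section~\ref{sec:main} states the results. Section~\ref{sec:forward} contains estimates for the forward problem that are polynomial in the size of the terminal cost. Section~\ref{sec:lot} analyses the lotteries. Section~\ref{sec:proof} proves the theorems and discusses their hypotheses.

\section{Preliminaries and statement of main results}\label{sec:main}

\subsection{Admissible classes}

Fix a H\"older exponent $\alpha\in(0,1)$.

\begin{defi}\label{def:A}
For $\Lambda\ge1$, the class $\mathcal A_\Lambda$ consists of the pairs $(\kappa,F)$, with $F:\overline\Omega\times[0,\infty)\to\R$, such that
\begin{enumerate}
\item[(i)] $\kappa\ge\Lambda^{-1}$ and $\|\kappa\|_{C^{2+\alpha}(\overline\Omega)}\le\Lambda$;
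\item[(ii)] $F(x,0)=0$ for all $x$;
\item[(iii)] $|F|\le\Lambda$, and $F$ is $\Lambda$-Lipschitz.
\end{enumerate}
A \emph{law of class $\mathcal A$} is a Borel probability measure on some $\mathcal A_\Lambda$. A \emph{law of class $\mathcal B$} is defined in the same way, with (iii) replaced by
\begin{enumerate}
\item[(iii$'$)] $F$ is $\Lambda_Z$-Lipschitz on $\overline\Omega\times[0,Z]$ for every $Z\in\mathbb N$,
\end{enumerate}
where $(\Lambda_Z)$ is an arbitrary sequence that does not depend on the type.
\end{defi}

These sets of types carry the topology of $C^2$ convergence of $\kappa$ and locally uniform convergence of $F$, in which they are compact metric spaces. Class $\mathcal B$ puts no restriction on the growth of $F$.

An \emph{equilibrium} for $(\psi,a)$ is a non-negative $m\in C(Q)$ for which \eqref{main} holds with $u_\theta,\rho_\theta\in W^{2,1}_p(Q)$ for all $p<\infty$. For laws of class $\mathcal A$ equilibria always exist; see Section~\ref{sec:forward}. For class $\mathcal B$ we use the continuation of the small solutions.

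\begin{defi}
An equilibrium $m$ for $(\psi,a)$ is \emph{accessible} if $(a,m)$ lies in the connected component of $(0,0)$ in
\[
\{(a',m')\in[0,a]\times C(Q):\ m'\text{ is an equilibrium for }(\psi,a')\}.
\]
\end{defi}

\subsection{Main unique identifiability results}

Throughout, $a_0\in(0,1]$ is arbitrary.

\begin{thm}\label{thm1}
Let $n\ge2$ and let $\pi_1,\pi_2$ be laws of class $\mathcal A$. If
\[
\mathcal N_{\pi_1}(\psi,a)\cap\mathcal N_{\pi_2}(\psi,a)\neq\emptyset
\quad\text{for all }\psi\in C_c^\infty(\Omega),\ a\in(0,a_0],
\]
then $\pi_1=\pi_2$.
\end{thm}

\begin{thm}\label{thm2}
Let $n\ge2$, let $h$ be a non-constant Lipschitz function on $\overline\Omega$, and let $\pi_1,\pi_2$ be laws of class $\mathcal A$. If
\[
\mathcal M_{\pi_1}(\psi,a)\cap\mathcal M_{\pi_2}(\psi,a)\neq\emptyset
\quad\text{for all }\psi\in C_c^\infty(\Omega),\ a\in(0,a_0],
\]
then $\pi_1=\pi_2$.
\end{thm}

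In these two theorems the population may select its equilibrium by an arbitrary unknown rule.

\begin{thm}\label{thm3}
Let $n\ge2$, let $\pi_1,\pi_2$ be laws of class $\mathcal B$, and fix one of the two outputs in \eqref{outputs}. Suppose that for every $\psi\in C_c^\infty(\Omega)$ and $a\in(0,a_0]$ at which both laws have accessible equilibria, some accessible equilibrium of $\pi_1$ and some accessible equilibrium of $\pi_2$ have the same output. Then $\pi_1=\pi_2$.
\end{thm}

If the forward problems are uniquely solvable, the hypothesis of Theorem~\ref{thm3} follows from equality of the two measurement maps. For a finite mixture, the theorems give the number of types, their proportions, and each Hamiltonian together with the running cost that belongs to it. For a single type of class $\mathcal B$ and $n\ge2$, they give the conclusion of \cite[Theorem~2.1]{LZ} at non-negative densities, from a scalar output and without analyticity.

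\section{Uniform estimates for the forward problems}\label{sec:forward}

From now on we use the time variable $\tau=\beta(T-t)$ and put $\gamma=\kappa/2\beta$. We rename $F/\beta$ as $F$ and $\beta T$ as $T$, and enlarge $\Lambda$. \emph{The game thus starts at $\tau=T$ and ends at $\tau=0$.} Let $\gamma_->0$ be a common lower bound for the functions $\gamma$. We write $F(m)$ for the function $F(x,m(x,\tau))$. All constants are uniform in the type.

For real $\Psi\in C_c^2(\Omega)$ and $V\in L^\infty(Q)$, consider the Neumann problems
\begin{equation}\label{frozen}
\begin{aligned}
\p_\tau u-\Delta u+\gamma|\nabla u|^2&=V, & u(0)&=\Psi,\\
-\p_\tau\rho-\Delta\rho-\dv(2\gamma\rho\nabla u)&=0, & \rho(T)&=g.
\end{aligned}
\end{equation}
By standard parabolic theory \cite{LSU,Lie} they have unique solutions $u_\gamma[\Psi,V]$ and $\rho_\gamma[\Psi,V]$. These are bounded in each $W^{2,1}_p$, $p<\infty$, in terms of $\|\Psi\|_{C^2}$ and $\|V\|_\infty$, and $\rho(\tau)$ is a positive probability density. Set
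\[
J_\gamma[\Psi,V]=\int_\Omega u(T)g\,dx,\qquad J^h_\gamma[\Psi,V]=\int_\Omega h\rho(0)\,dx.
\]
The outputs \eqref{outputs} are the $\pi$-integrals of $J_\gamma[\psi,F(m)]$ and $J_\gamma^h[\psi,F(m)]$. By compactness and uniqueness, $(u,\nabla u,\rho)$ depends continuously, in the uniform norm, on $\gamma$ and $V$. For class $\mathcal A$, the map $m\mapsto a\int\rho_\gamma[\psi,F(m_+)]\,d\pi$ is therefore continuous on $C(Q)$ with precompact range, and Schauder's theorem gives an equilibrium.

We record some identities. Put $\cL_u=\p_\tau-\Delta+2\gamma\nabla u\cdot\nabla$. Then $\frac{d}{d\tau}\int\phi\rho=\int\rho\,\cL_u\phi$ whenever $\p_\nu\phi=0$. Let $u'$ be a second solution, with data $\Psi',V'$ and cost $J'$, and let $v=u'-u$. Since $\cL_uv=V'-V-\gamma|\nabla v|^2$, we have
\begin{gather}
\|v\|_\infty\le\|\Psi'-\Psi\|_\infty+\|V'-V\|_X,\qquad \|V\|_X:=\int_0^T\|V(\tau)\|_\infty\,d\tau,\label{comp}\\
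J'-J=\int_\Omega v(\tau)\rho(\tau)+\int_\tau^T\!\!\int_\Omega\big(V'-V-\gamma|\nabla v|^2\big)\rho.\label{dual}
\end{gather}
In particular, the derivative of $J$ with respect to $\Psi$ is $\rho(0)$. For a constant $\lambda>0$,
\begin{equation}\label{HC}
(\p_\tau-\Delta)e^{-\lambda u}=\lambda e^{-\lambda u}\big((\gamma-\lambda)|\nabla u|^2-V\big).
\end{equation}

We also use the following consequences of the Gaussian bounds for the Neumann heat kernel and its derivatives \cite{EZ}. For $0<t\le T$ and $1\le p\le p'\le\infty$,
\begin{equation}\label{heat}
\begin{gathered}
\|\nabla e^{t\Delta}f\|_\infty\le C\min\big(t^{-1/2}\|f\|_\infty,\|\nabla f\|_\infty\big),\\
\|Kf\|_{p'}\le Ct^{-\frac n2(\frac1p-\frac1{p'})}\|f\|_p,\qquad [Kf]_{1/2}\le Ct^{-1/4}\|f\|_\infty .
\end{gathered}
\end{equation}
Here $K$ is $e^{t\Delta}$, or $t^{1/2}e^{t\Delta}\dv$ acting on fields tangent to $\p\Omega$, and $[\cdot]_{1/2}$ is the H\"older seminorm in $x$.

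For $d\in[0,1]$ define
\[
r=r(\tau)=(\tau+d^2)^{1/2},\qquad\|\Psi\|_*=\|\Psi\|_\infty+d\|\nabla\Psi\|_\infty,\qquad\|V\|_Y=\|r^2V\|_{L^\infty(Q)}.
\]

\begin{lem}\label{lem:apriori}
There is $C$, independent of $d$, such that if $N\ge2$ and $\|\Psi\|_*+\|V\|_\infty\le N$, then
\[
r\|\nabla u(\tau)\|_\infty+r^n\|\rho(\tau)\|_\infty+r^{n+1/2}[\rho(\tau)]_{1/2}\le N^C\qquad(0\le\tau\le T).
\]
\end{lem}

\begin{proof}
Suppose first that $V=0$, so $|u|\le N$. We use Bernstein's method. The function $z=|\nabla u|^2$ satisfies $\cL_uz=-2|D^2u|^2-2z\nabla\gamma\cdot\nabla u$, and $\p_\nu z\le C_\Omega z$ on $\Sigma$. Choose a smooth $\vartheta>0$ on $\overline\Omega$ with $\p_\nu\vartheta<-C_\Omega\vartheta$. Then $\cL_u(\vartheta z)\le C(z^{3/2}+z)$. For $f=(u+N+1)^{-1}$ we have $\cL_uf=-\gamma f^2z-2f^3z$.

Consider a positive maximum of $r^2\vartheta zf$. If it occurs at $\tau=0$, it is at most $CN^2$. Otherwise it occurs at an interior point, by the choice of $\vartheta$. There $-2\nabla(\vartheta z)\cdot\nabla f=2\vartheta f^3z^2$, so
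\[
0\le\cL_u(r^2\vartheta zf)\le\vartheta zf+r^2\big(Cf(z^{3/2}+z)-\gamma\vartheta f^2z^2\big).
\]
Hence $z\le CN(r^{-2}+z^{1/2}+1)$ at that point, and again the maximum is at most $CN^2$. Thus $r^2z\le CN^3$ on $Q$.

For general $V$ let $K_0=\max(1,\sup r|\nabla u|)<\infty$. Fix $\tau>0$ and $\epsilon\in(0,1/8)$, and put $r=r(\tau)$, $t_1=\epsilon r^2/K_0^2$ and $t_2=\epsilon r^2/N$. Duhamel's formula from $\tau'=(\tau-t_1)_+$ gives
\[
\|\nabla u(\tau)\|_\infty\le\|\nabla e^{(\tau-\tau')\Delta}u(\tau')\|_\infty+C\sqrt{t_1}\,(K_0^2r^{-2}+N).
\]
If $\tau'=0$, then $d\ge r/2$ and the first term on the right is at most $CN/r$. Otherwise let $\tilde u$ solve the equation with $V=0$ and agree with $u$ at time $(\tau'-t_2)_+$. Then $\|u(\tau')-\tilde u(\tau')\|_\infty\le\epsilon r^2$. The first part of the proof gives $\|\nabla\tilde u(\tau')\|_\infty\le C_\epsilon N^C/r$; when $\tau'>t_2$ it is applied with $d=0$. By \eqref{heat}, in all cases
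\[
r\|\nabla u(\tau)\|_\infty\le C_\epsilon N^C+C\sqrt\epsilon\,K_0 .
\]
A small fixed $\epsilon$ gives $K_0\le N^C$.

Finally let $B=2\gamma\nabla u$ and $t_0=\min(r(\tau)^2,T-\tau)$. Then
\begin{equation}\label{duh}
\rho(\tau)=e^{t_0\Delta}\rho(\tau+t_0)+\int_0^{t_0}e^{t\Delta}\dv(B\rho)(\tau+t)\,dt .
\end{equation}
If $t_0=T-\tau$, the first term is bounded in $C^1$. Start from $\|\rho(\tau)\|_1=1$ and lower $1/p$ in steps of $1/(n+1)$. Using \eqref{heat} and $r|B|\le N^C$, we obtain $\|\rho(\tau)\|_p\le N^Cr^{-n(1-1/p)}$, up to $p=\infty$. One more use of \eqref{duh} gives the H\"older bound.
\end{proof}

\begin{lem}\label{lem:holo}
Let $d>0$, $N\ge2+\log(1/d)$ and $\|\Psi\|_*\le N$, and let $u^0,\rho^0$ correspond to $V=0$. The maps $(f,V)\mapsto u[\Psi+f,V]$ and $(f,V)\mapsto\rho[\Psi+f,V]$ extend holomorphically, with values in $C(Q)$, to a complex ball $\|f\|_*+\|V\|_Y<N^{-C}$. On this ball,
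\begin{equation}\label{chi2}
|u-u^0|\le1,\qquad r^n|\rho|\le N^C,\qquad\int_\Omega\frac{|\rho(\tau)|^2}{\rho^0(\tau)}\,dx\le C .
\end{equation}
\end{lem}

\begin{proof}
Let $\cL_{u^0}v=S$, $v(0)=f$ and $\p_\nu v=0$. The maximum principle gives $\|v\|_\infty\le\|f\|_\infty+CN\|S\|_Y$. Apply Duhamel's formula over a time $r^2N^{-C}$, with $C$ so large that the drift term is absorbed by Lemma~\ref{lem:apriori}. This yields
\[
\|v\|_{\sharp}:=\sup\big(|v|+r|\nabla v|\big)\le N^C\big(\|f\|_*+\|S\|_Y\big).
\]
Also $\|\gamma\nabla v\cdot\nabla v'\|_Y\le C\|v\|_\sharp\|v'\|_\sharp$. The contraction principle therefore solves $\cL_{u^0}v=V-\gamma\nabla v\cdot\nabla v$, $v(0)=f$, holomorphically on a ball of the stated form, with $\|v\|_\sharp\le1/N$. For real data, $u^0+v$ is the solution of \eqref{frozen}.

The solution $\rho$ of the linear equation depends holomorphically on its bounded drift. With $w=\rho/\rho^0$, integration by parts gives
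\[
-\frac d{d\tau}\int|w|^2\rho^0=-2\int|\nabla w|^2\rho^0-4\operatorname{Re}\int\gamma w\,\nabla v\cdot\nabla\overline w\,\rho^0\le C\|\nabla v(\tau)\|^2_\infty\int|w|^2\rho^0 .
\]
Since $\int_0^T\|\nabla v\|_\infty^2\,d\tau\le C$, the last bound in \eqref{chi2} follows. It implies $\|\rho(\tau)\|_1\le C$. The iteration of \eqref{duh} is valid for complex drifts and gives $r^n|\rho|\le N^C$.
\end{proof}

The next lemma allows us to differentiate estimates obtained from the comparison principle.

\begin{lem}\label{lem:interp}
Let $f$ be holomorphic with $|f|\le A$ on the polydisc of radius $\varrho$ about $0\in\mathbb C^j$. Suppose that $|f|\le\eta A$ at its real points, where $0<\eta\le1$. Then each derivative of order $k$ at $0$ is bounded by $C_{j,k}A\varrho^{-k}\eta^{1/2}$.
\end{lem}

\begin{proof}
We may assume $A=\varrho=1$ and $k\ge1$. Let $t=\frac12\eta^{1/(2k)}$. The Taylor polynomial of degree $2k-1$ is $O(\eta)$ on $[-t,t]^j$, so its coefficients of degree $k$ are $O(\eta t^{-k})$.
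\end{proof}

\section{Analysis of lotteries as terminal costs}\label{sec:lot}

\subsection{Realising a lottery}

A \emph{lottery} consists of prizes $c_1,\dots,c_q>0$ and functions $p_1,\dots,p_q\in C_c^\infty(\Omega)$ with disjoint supports and values in $[0,\frac12]$. One may think of an agent who ends at $x$ as winning $c_i$ with probability $p_i(x)$. Put
\begin{equation}\label{CE}
\Psi_\gamma(x)=-\frac1{\gamma(x)}\log\Big(1+\sum_ip_i(x)\big(e^{\gamma(x)c_i}-1\big)\Big).
\end{equation}
A \emph{lottery equilibrium} of mass $a$ is a solution of $m=a\int\rho_\gamma[\Psi_\gamma,F(m)]\,d\pi$. Its outputs are the $\pi$-integrals of $J_\gamma[\Psi_\gamma,F(m)]$ and $J^h_\gamma[\Psi_\gamma,F(m)]$.

\begin{prop}\label{prop:lot}
For each lottery there is a uniformly bounded sequence $\psi_l\in C_c^\infty(\Omega)$ with the following property. Let $\pi$ be of class $\mathcal A$, let $a_l\to a$, and let $m_l$ be an equilibrium for $(\psi_l,a_l)$. Then a subsequence of $m_l$ converges, locally uniformly in $\overline\Omega\times(0,T]$, to a lottery equilibrium of mass $a$, and both outputs converge.
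\end{prop}

\begin{proof}
Divide $\R^n$ into cubes of side $1/l$, with $l$ large. In each cube meeting the support of $p_i$, assign the value $-c_i$ to a subcube whose volume fraction is the mean of $p_i$ over the cube. Assign $0$ elsewhere, and mollify at scale $l^{-2}$. The resulting functions satisfy
\begin{equation}\label{weak}
e^{-\lambda\psi_l}\overset{*}{\rightharpoonup}1+\sum_ip_i(e^{\lambda c_i}-1)\qquad\text{for each constant }\lambda>0 .
\end{equation}

Apply Lemma~\ref{lem:apriori} with $d=0$. Together with the equations and linear parabolic regularity, it shows that $u_{\theta,l}$, $\nabla u_{\theta,l}$ and $\rho_{\theta,l}$ are bounded and equicontinuous on each set $\{\tau\ge\tau'\}$, $\tau'>0$, uniformly in $\theta$ and $l$. Pass to a subsequence along which $m_l\to m$. Fix $\theta$, drop it from the notation, and let $u$ be any limit point of $u_l$. It solves the first equation in \eqref{frozen} for $\tau>0$, with $V=F(m)$.

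We identify $u(0)$. Let $x_0\in\overline\Omega$, and let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\gamma$ on a small neighbourhood $B$ of $x_0$ in $\overline\Omega$. Take a smooth $\zeta\ge0$ with $\p_\nu\zeta=0$, with $\zeta=0$ near $x_0$, and with $\zeta=1$ outside $B$. The functions $u_l$ are uniformly bounded. Hence \eqref{HC} and the maximum principle in $B$ give
\[
\pm\big(e^{-\lambda_\pm u_l}-e^{\tau\Delta}e^{-\lambda_\pm\psi_l}\big)\le C\zeta+C_B\tau .
\]
Let $l\to\infty$, using \eqref{weak}. Then let $(x,\tau)\to(x_0,0)$, and finally shrink $B$. We find that $u(x,\tau)\to\Psi_\gamma(x_0)$. Thus $u(\tau)\to\Psi_\gamma$ uniformly, and $u=u_\gamma[\Psi_\gamma,F(m)]$ by comparison.

Since the limit point is unique, $u_l$, $\nabla u_l$ and $\rho_l$ converge for $\tau>0$, for every $\theta$. By dominated convergence, $m$ is a lottery equilibrium and the average costs converge. For smooth $\phi$ with $\p_\nu\phi=0$, Lemma~\ref{lem:apriori} gives $|\frac d{d\tau}\int\phi\rho_l|\le C_\phi\tau^{-1/2}$, so $\int\phi\rho_l(0)\to\int\phi\rho(0)$. Such $\phi$ are dense in $C(\overline\Omega)$, and the second output converges too.
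\end{proof}

This proof uses only that the costs are uniformly bounded and continuous in the density. It remains valid if they also depend on $\tau$.

\subsection{Concentrated lotteries}

Fix distinct points $y_1,\dots,y_q\in\Omega$, with $q\ge2$. Fix cut-offs $\zeta_i\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\zeta_i=1$ near $y_i$. Fix exponents $\omega_i>n$, put $b_0=(2+\max_i\omega_i)/\gamma_-$, and let $\cK$ be any compact subset of $(b_0,\infty)^q$. For small $\delta>0$ put
\[
d=\delta,\qquad L=\log(1/\delta),\qquad\tau_1=\delta^{3/2}.
\]
We consider prizes $c\in L\cK$ and widths $s=(s_1,\dots,s_q)$ with $L^{-M}\delta^2\le s_i\le L^M\delta^2$, for a fixed $M$. With $G(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$, define
\[
G_i(x,\tau)=G(x-y_i,s_i+\tau),\qquad p_i=\delta^{\omega_i}\zeta_iG_i(\cdot,0).
\]
Since $\omega_i>n$, this is a lottery for small $\delta$. Let $\Psi^{c,s}_\gamma$ be the function \eqref{CE}, and write $J^s(c,V)=J_\gamma[\Psi_\gamma^{c,s},V]$ and $\gamma_i=\gamma(y_i)$.

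We write $A\lesssim B$ for $A\le L^CB$, and $O(\delta^+)$ for $O(\delta^\epsilon)$ with some fixed $\epsilon>0$. A quantity is \emph{negligible} if it is $O(e^{-\epsilon L^2})$; it remains so after multiplication by any power of $1/\delta$. Constants may depend on the objects just fixed, but not on $\delta$, $c$, $s$ or the type.

For $|x-y_i|\le L\sqrt{s_i}$ we have $|\nabla p_i|\lesssim p_i/\delta$. Elsewhere $p_i$ and $\nabla p_i$ are negligible. It follows that $\|\Psi^{c,s}_\gamma\|_*\lesssim1$ and $\|\chi_i\|_*\lesssim1$, where
\[
\chi_i:=-\p_{c_i}\Psi^{c,s}_\gamma=\frac{p_ie^{\gamma c_i}}{1-p_i+p_ie^{\gamma c_i}}\in[0,1].
\]
Moreover, $\Psi_\gamma^{c+\xi,s}-\Psi_\gamma^{c,s}=-\gamma^{-1}\sum_i\log(1+\chi_i(e^{\gamma\xi_i}-1))$. Lemma~\ref{lem:holo} therefore applies to the prizes $c+\xi$ and the source $V$ on a complex ball
\begin{equation}\label{ball}
|\xi|+\|V\|_Y<L^{-C}.
\end{equation}
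Using the reference widths $s^*=(\delta^2,\dots,\delta^2)$, define
\[
\Phi_\gamma(c)=J^{s^*}(c,0),\qquad P_i=-\p_i\Phi_\gamma(c)=\int_\Omega\chi_i\rho(0)\,dx\in[0,1].
\]
Every derivative of $\Phi_\gamma$ is $\lesssim1$, with exponents that do not depend on $M$. The number $P_i$ plays the role of the probability that an agent chooses the $i$-th prize.

Let $D_i=\{|x-y_i|\le L\sqrt{\tau_1},\ 0\le\tau\le\tau_1\}$. Call a bounded real source $V$ \emph{localised} if $\|V\|_X\le1$ and $V=\sum_iV_i$ with $V_i$ supported in $D_i$. For such a source let $W_i^0$ and $W_i^1$ be the bounded solutions of
\[
\p_\tau W-\Delta W+\gamma_iV_iW=0\quad\text{in }\R^n\times(0,\infty)
\]
with initial values $1$ and $G_i(\cdot,0)$, respectively. By the maximum principle, $W^0_i$ and $W_i^1/G_i$ lie between two positive constants. Set
\begin{gather*}
A_i=\delta^{\omega_i}(e^{\gamma_ic_i}-1),\qquad W_i=W_i^0+A_iW_i^1,\qquad U_i=-\gamma_i^{-1}\log W_i,\\
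\ell_i(V_i)=-\gamma_i^{-1}\log\int_{\R^n}W_i^1(x,\tau_1)\,dx .
\end{gather*}
Then $\delta^{-1}\le A_i\le\delta^{-C}$, $|U_i|\le CL$ and $|\ell_i|\le C$. The Duhamel series shows that $\ell_i(\lambda V_i)$ is holomorphic for $\lambda$ in a fixed disc about $0$, with
\begin{equation}\label{ell}
\ell_i(\lambda V_i)=\lambda\iint V_iG_i\,dx\,d\tau+O(|\lambda|^2).
\end{equation}

\begin{lem}\label{lem:freeze}
Let $V$ be localised, let $u=u_\gamma[\Psi_\gamma^{c,s},V]$, and let $\delta\le\bar\tau\le L^{-6}$. Then
\[
\Big|u-\sum_i\zeta_iU_i\Big|\le CL^2\sqrt{\bar\tau}\qquad\text{for }0\le\tau\le\bar\tau .
\]
\end{lem}

\begin{proof}
Let $\varrho=L\sqrt{\bar\tau}$ and $B_i=B(y_i,\varrho)$. Outside $B_i$ and for $\tau\le\bar\tau$, both $W_i-1$ and $\nabla W_i$ are negligible. This follows from Duhamel's formula, because the source is supported at distance at least $\varrho/2$. Hence $U=\lambda\sum_i\zeta_iU_i$, with $\lambda\in[\frac12,2]$, satisfies the Neumann condition and, up to a negligible term,
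\[
\p_\tau U-\Delta U+\gamma|\nabla U|^2=\lambda V+\lambda\sum_i(\lambda\gamma-\gamma_i)|\nabla U_i|^2\one_{B_i}.
\]
For $\lambda=1\pm C\varrho$ the last sum has the sign $\pm$. Also $\|U(0)-\Psi^{c,s}_\gamma\|_\infty\le CL\varrho$, since the derivative of \eqref{CE} with respect to the value $\gamma(x)$ is $O(L)$. Comparing $u$ with these two functions proves the lemma.
\end{proof}

The next lemma reduces the control problem to a choice among $q$ alternatives.

\begin{lem}\label{lem:choice}
Let $V$ be localised.
\begin{enumerate}
\item[(a)] $u_\gamma[\Psi^{c,s}_\gamma,0](x,T)=\min_i(\omega_iL/\gamma_i-c_i)+O(\log L)$ uniformly in $x$. In particular, the same formula holds for $\Phi_\gamma(c)$.
\item[(b)] $J^s(c,V)=\Phi_\gamma\big(c_1-\ell_1(V_1),\dots,c_q-\ell_q(V_q)\big)+O(\delta^+)$.
\item[(c)] Suppose that $V_i=0$, and let $V_0$ be bounded, real and zero for $\tau<\tau_1$. If only $s_i$ is changed, then $u_\gamma[\Psi^{c,s}_\gamma,V+V_0]$ changes by $O(\delta^+)$ on $\{\tau\ge\tau_1\}$. The same is true of $J^s(c,V+V_0)$.
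\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $E_i=\omega_iL/\gamma_i-c_i$. Here $W_i=1+A_iG_i$. Lemma~\ref{lem:freeze} with $\bar\tau=L^{-6}$ gives $u(\bar\tau)\ge\min_iE_i-C\log L$ on $\Omega$, and $u(\bar\tau)\le E_i+C$ on $B(y_i,L^{-3})$. The lower bound persists by the maximum principle. By \eqref{HC}, $e^{-\gamma_-u}$ is a supersolution of the heat equation. The Neumann heat kernel is bounded below for times in $[T/2,T]$, so $e^{-\gamma_-u(x,T)}\ge C^{-1}L^{-3n}e^{-\gamma_-E_i}$ for each $i$.

(b) We compute $W_i$ at $\tau=\delta$. Duhamel's formula gives $|W_i^0(\delta)-1|\lesssim(\tau_1/\delta)^{n/2}$. The mass of $W_i^1(\tau_1)$ is $e^{-\gamma_i\ell_i}$, and all but a negligible part of it lies in $|x'-y_i|\le L\sqrt{\tau_1}$. For such $x'$ and for $|x-y_i|\le L\sqrt\delta$,
\[
G(x-x',\delta-\tau_1)=\big(1+O(L^2\delta^{1/4})\big)G(x-y_i,\delta).
\]
For the remaining $x$, both $W_i^1(x,\delta)$ and $G(x-y_i,\delta)$ are negligible. Therefore
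\[
W_i(x,\delta)=(1+O(\delta^+))\big(1+\delta^{\omega_i}e^{\gamma_i(c_i-\ell_i)}G(x-y_i,\delta)\big).
\]
The same formula results from the prizes $c_i-\ell_i$, the widths $s^*$ and the source $0$. By Lemma~\ref{lem:freeze} with $\bar\tau=\delta$, the two value functions differ by $O(\delta^+)$ at $\tau=\delta$. By comparison, they do so at $\tau=T$.

(c) The functions $W_j$ with $j\ne i$ do not change. The function $W_i(\tau_1)=1+A_iG_i(\tau_1)$ changes by a factor $1+O(\delta^+)$. Indeed, $s_i/\tau_1\lesssim\delta^{1/2}$, and $G_i(\tau_1)$ is negligible for $|x-y_i|>L\sqrt{\tau_1}$. Apply Lemma~\ref{lem:freeze}, with $\bar\tau=\delta$, at the time $\tau_1$, and the comparison principle afterwards.
\end{proof}

Next we show that the agents who choose a given prize approach it with a Gaussian profile that does not depend on their type.

\begin{lem}\label{lem:density}
Let $\rho^s=\rho_\gamma[\Psi^{c,s}_\gamma,0]$. For $\tau\le\tau_1$,
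\begin{equation}\label{dens1}
\Big\|\rho^s(\tau)-\sum_iP_iG_i(\tau)\Big\|_{L^1(\Omega)}=O(\delta^+),\qquad
r^n\Big|\rho^s-\sum_iP_iG_i\one_{D_i}\Big|=O(\delta^+).
\end{equation}
For $\tau\ge\tau_1$ we have $r^n|\rho^s-\rho^{s^*}|=O(\delta^+)$.
\end{lem}

\begin{proof}
Let $V$ be localised and let $\lambda$ be real and small. By \eqref{dual}, Lemma~\ref{lem:choice}(b) and \eqref{ell}, for some $\epsilon>0$,
\[
\lambda\iint V\rho^s\ge J^s(c,\lambda V)-J^s(c,0)=\lambda\sum_iP_i\iint V_iG_i+O(L^C\lambda^2+\delta^\epsilon).
\]
Take $\lambda=\pm\delta^{\epsilon/2}$ and then the supremum over $V$. This gives the $L^1$ bound on the balls $B(y_i,L\sqrt{\tau_1})$, for each $\tau\le\tau_1$.

Outside these balls the $G_i$ are negligible, and the value function $u^s$ for $V=0$ satisfies $u^s\ge-1$ by Lemma~\ref{lem:freeze}. We have $\cL_{u^s}e^{\gamma_-u^s}=\gamma_-(\gamma-\gamma_-)e^{\gamma_-u^s}|\nabla u^s|^2\ge0$. By Lemma~\ref{lem:choice}(a) and the choice of $b_0$,
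\[
\int_\Omega e^{\gamma_-u^s(\tau)}\rho^s(\tau)\le\int_\Omega e^{\gamma_-u^s(T)}g\le\delta .
\]
So the mass outside the balls is $O(\delta)$, and the first bound in \eqref{dens1} follows.

For $\tau\ge\tau_1$ let $v=u^{s^*}-u^s$. It is $O(\delta^+)$ by Lemma~\ref{lem:choice}(c), so \eqref{dual} gives $\int_{\tau_1}^T\int|\nabla v|^2\rho^s=O(\delta^+)$. Integration by parts gives
\[
-\frac d{d\tau}\int\rho^s\log\frac{\rho^s}{\rho^{s^*}}\le\int\gamma^2|\nabla v|^2\rho^s .
\]
By Pinsker's inequality, $\|\rho^s(\tau)-\rho^{s^*}(\tau)\|_1=O(\delta^+)$.

For the pointwise bounds use $\|f\|_\infty\le C\varrho^{-n}\|f\|_1+\varrho^{1/2}[f]_{1/2}$, with $\varrho=\delta^{\epsilon'}r$ and $\epsilon'>0$ small. The seminorms of $\rho^s$, $\rho^{s^*}$ and $G_i$ are $\lesssim r^{-n-1/2}$, by Lemma~\ref{lem:apriori} and direct computation.
\end{proof}

\begin{lem}\label{lem:h}
For complex $V$ in the ball \eqref{ball},
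\[
J^h_\gamma[\Psi^{c,s}_\gamma,V]=-\sum_ih(y_i)\,\p_{c_i}J^s(c,V)+O(\delta^+).
\]
\end{lem}

\begin{proof}
The error equals $\int\tilde h\rho(0)$, where $\tilde h=h-\sum_ih(y_i)\chi_i$. By \eqref{chi2} its square is bounded by $C\int\tilde h^2\rho^s(0)$. By \eqref{dens1} it suffices to bound $\int_\Omega\tilde h^2G_i(\cdot,0)$. Where $\zeta_i=1$, we have $|\tilde h|\le C|x-y_i|+C(1-\chi_i)$ and $(1-\chi_i)G_i(\cdot,0)\le\delta^{-\omega_i}e^{-\gamma_-c_i}\le\delta^2$. The rest of the integral is negligible.
\end{proof}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec:proof}

\subsection{The main proofs}

Let $\hat\pi=\pi_1-\pi_2$, regarded as a measure on one compact class of types. We prove by induction on $k\ge0$ that
\begin{equation}\label{Mk}
\int\varphi(\gamma)\prod_{i=1}^kF(x_i,z_i)\,d\hat\pi=0
\end{equation}
for all bounded Borel $\varphi$ and all $(x_i,z_i)\in\overline\Omega\times[0,\infty)$. The integrands with continuous $\varphi$ span an algebra that contains the constants and separates types. By the Stone--Weierstrass theorem, \eqref{Mk} for all $k$ implies $\hat\pi=0$. The induction hypothesis enters through the following lemma.

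\begin{lem}\label{lem:avg}
Suppose that \eqref{Mk} holds for $k=j$. Let $m\ge0$ be bounded, and let $B_\gamma$ be uniformly bounded $j$-linear forms on $L^\infty(Q)$ whose values are Borel in $\gamma$. Then
$\int B_\gamma[F(m),\dots,F(m)]\,d\hat\pi=0$.
\end{lem}

\begin{proof}
Take a finite partition of unity $(\phi_l)$ of mesh $\eta$ on $\overline\Omega\times[0,\sup m]$, and points $(x_l,z_l)$ in the supports. Then $F(m)=\sum_lF(x_l,z_l)\phi_l(x,m)+O(\eta)$, uniformly in $F$. Expand the form, use \eqref{Mk}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
We treat the two outputs together by putting
\begin{align*}
\mathcal O_\gamma[V]&=J_\gamma[\Psi_\gamma^{c,s},V], & \cD&=\mathrm{Id} &&\text{for Theorem~\ref{thm1}},\\
\mathcal O_\gamma[V]&=J^h_\gamma[\Psi_\gamma^{c,s},V], & \cD&=-\textstyle\sum_ih(y_i)\p_{i} &&\text{for Theorem~\ref{thm2}},
\end{align*}
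where $\p_i$ acts on the $i$-th prize. By Lemma~\ref{lem:h}, in both cases
\begin{equation}\label{OD}
\mathcal O_\gamma[V]=\cD J^s(c,V)+O(\delta^+)\quad\text{on the ball \eqref{ball}}.
\end{equation}

Assume \eqref{Mk} for all orders below $k$. Take $q\ge\max(k,2)$ and distinct points $y_1,\dots,y_q$. For Theorem~\ref{thm2} we require that the values $h(y_i)$ are not all equal. For $i\le k$ fix numbers $0<\sigma_i<\sigma_i'$, and put
\[
I_i(F)=\int_{\sigma_i}^{\sigma_i'}\!\!\int_{\R^n}F\big(y_i,G(x,\sigma)\big)G(x,\sigma)\,dx\,d\sigma,\qquad
d\varpi=\prod_{i=1}^kI_i(F)\,d\hat\pi .
\]
Steps I--III prove that
\begin{equation}\label{key}
\int\cD\,\p_1\cdots\p_k\Phi_\gamma(c)\,d\varpi=O(L^{-k-1})\qquad\text{uniformly for }c\in L\cK .
\end{equation}

\medskip\noindent\textbf{Step I.} \emph{Removing the interaction.}
Consider a concentrated lottery and the mass $a=\delta^n$. By the hypothesis and Proposition~\ref{prop:lot}, there are lottery equilibria $m_1$ and $m_2$, for $\pi_1$ and $\pi_2$, with
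\begin{equation}\label{equal}
\int\mathcal O_\gamma[F(m_1)]\,d\pi_1=\int\mathcal O_\gamma[F(m_2)]\,d\pi_2 .
\end{equation}
Lemma~\ref{lem:apriori} gives $m_j\lesssim\delta^nr^{-n}\le\delta^2r^{-2}$, because $n\ge2$ and $r\ge\delta$. Since $|F(x,z)|\le\Lambda z$, we get $\|F(m_j)\|_Y\lesssim\delta^2$. Thus every lottery equilibrium produces sources well inside the ball \eqref{ball}. If $k=0$, take $s=s^*$. Cauchy's estimate gives $\mathcal O_\gamma[F(m_j)]=\mathcal O_\gamma[0]+O(\delta^+)$, and \eqref{key} follows from \eqref{OD} and \eqref{equal}.

Let $k\ge1$. The two laws then have the same $\gamma$-marginal. Put
\[
\mathcal T_j(m)=\delta^n\int\rho_\gamma[\Psi_\gamma^{c,s},F(m)]\,d\pi_j,\qquad m^s=\mathcal T_1(0)=\mathcal T_2(0).
\]
The map $V\mapsto\delta^n\rho_\gamma[\Psi_\gamma^{c,s},V]$ is holomorphic on the ball \eqref{ball}, and its $Y$-norm there is $\lesssim\delta^2$. Cauchy's estimates give
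\[
\|m_j-m^s\|_Y\lesssim\delta^4,\qquad\|\mathcal T_2(m_1)-\mathcal T_2(m_2)\|_Y\lesssim\delta^2\|m_1-m_2\|_Y .
\]
Expand the same map at $V=0$ and evaluate at $V=F(m_1)$. By Lemma~\ref{lem:avg}, the terms of order less than $k$ have zero $\hat\pi$-integral at each point of $Q$. Hence $\|\mathcal T_1(m_1)-\mathcal T_2(m_1)\|_Y\lesssim\delta^{2k+2}$. As $m_j=\mathcal T_j(m_j)$, we conclude that
\[
\|m_1-m_2\|_Y\lesssim\delta^{2k+2}.
\]
Now \eqref{equal} yields $|\int\mathcal O_\gamma[F(m_1)]\,d\hat\pi|\lesssim\delta^{2k+2}$. Expand $\mathcal O_\gamma$ to order $k$, remove the lower terms by Lemma~\ref{lem:avg}, and replace $m_1$ by $m^s$ in the term of order $k$. The result is
\begin{equation}\label{top}
\Big|\int D^k\mathcal O_\gamma(0)\big[F(m^s),\dots,F(m^s)\big]\,d\hat\pi\Big|\lesssim\delta^{2k+2}.
\end{equation}

\medskip\noindent\textbf{Step II.} \emph{Prizes that are rarely chosen.}
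Let $S_i=S_i(c)=\int P_i\,d\pi_1=\int P_i\,d\pi_2$. For small complex $\xi$ we have $|\chi_i(c+\xi)|\le2\chi_i(c)$. Apply \eqref{chi2} with the widths $s^*$. On the ball \eqref{ball},
\[
|\p_i\Phi_\gamma(c+\xi)|\le C\Big(\int\chi_i(c)^2\rho^{s^*}(0)\Big)^{1/2}\le CP_i^{1/2}.
\]
By Cauchy's estimates and Jensen's inequality, the left side of \eqref{key} is bounded by $L^{C_1}S_i^{1/2}$ for each $i\le k$. Only the reference widths are involved, so $C_1$ does not depend on $M$. Put $M_0=2(C_1+k+1)$. Then \eqref{key} holds whenever $S_i<L^{-M_0}$ for some $i\le k$. We now fix $M=M_0+1$.

\medskip\noindent\textbf{Step III.} \emph{A mixed difference in the widths.}
Suppose that $S_i\ge L^{-M_0}$ for all $i\le k$. Put $\mu_i=\delta^nS_i$ for $1\le i\le q$, and consider the $2^k$ admissible choices
\begin{equation}\label{widths}
s_i\in\{\mu_i^{2/n}\sigma_i,\ \mu_i^{2/n}\sigma_i'\}\quad(i\le k),\qquad s_i=\delta^2\quad(i>k).
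\end{equation}
For each type define
\[
V_0=\one_{\{\tau>\tau_1\}}F(m^{s^*}),\qquad V_i=\one_{D_i}F(y_i,\mu_iG_i)\quad(1\le i\le q).
\]
These sources have $Y$-norm $\lesssim\delta^2$. The source $V_0$ does not depend on $s$, and $V_i$ depends on $s$ only through $s_i$. On $D_i$ we have $r^2|x-y_i|\lesssim\tau_1^{3/2}=\delta^{9/4}$. Lemma~\ref{lem:density} and the Lipschitz continuity of $F$ therefore give
\begin{equation}\label{split}
\Big\|F(m^s)-\sum_{i=0}^qV_i\Big\|_Y=\delta^2O(\delta^+).
\end{equation}
The function
\[
f^s(\xi,\lambda)=J^s\Big(c+\xi,\ \delta^{-2}\sum_{i=0}^q\lambda_iV_i\Big)
\]
is holomorphic and $\lesssim1$ on a polydisc of radius $L^{-C}$. By \eqref{OD} and \eqref{split}, the estimate \eqref{top} becomes
\begin{equation}\label{top2}
\sum_{|\mathbf j|=k}\frac1{\mathbf j!}\int\cD_\xi\,\p_\lambda^{\mathbf j}f^s(0,0)\,d\hat\pi=O(\delta^+),
\end{equation}
where $\mathbf j=(j_0,\dots,j_q)$ is a multi-index.

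Take the alternating sum of \eqref{top2} over the choices \eqref{widths}. Suppose that $j_i=0$ for some $1\le i\le k$. By Lemma~\ref{lem:choice}(c), switching $s_i$ changes $f^s$ by $O(\delta^+)$ at the real points with $\lambda_i=0$. By Lemma~\ref{lem:interp}, it changes $\cD_\xi\p_\lambda^{\mathbf j}f^s(0,0)$ by $O(\delta^+)$. Such terms contribute $O(\delta^+)$ to the alternating sum. Since $|\mathbf j|=k$, the only remaining derivative is $\p_{\lambda_1}\cdots\p_{\lambda_k}$. For it, Lemma~\ref{lem:choice}(b), Lemma~\ref{lem:interp} and \eqref{ell} give
\[
\cD_\xi\,\p_{\lambda_1}\cdots\p_{\lambda_k}f^s(0,0)=(-1)^k\,\cD\,\p_1\cdots\p_k\Phi_\gamma(c)\prod_{i=1}^k\Big(\delta^{-2}\iint V_iG_i\Big)+O(\delta^+).
\]

Up to a negligible error,
\[
\iint V_iG_i=\int_{s_i}^{s_i+\tau_1}\!\!\int_{\R^n}F\big(y_i,\mu_iG(x,t)\big)G(x,t)\,dx\,dt .
\]
When $s_i$ is switched, the change of the upper limit contributes $O(\delta^2\mu_i\tau_1^{-n/2})=\delta^2O(\delta^+)$. The change of the lower limit contributes exactly $\mu_i^{2/n}I_i(F)=\delta^2S_i^{2/n}I_i(F)$, up to sign. This follows from the scaling $\mu G(\mu^{1/n}x,\mu^{2/n}\sigma)=G(x,\sigma)$. The alternating sum therefore reads
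\[
\prod_{i=1}^kS_i^{2/n}\int\cD\,\p_1\cdots\p_k\Phi_\gamma(c)\,d\varpi=O(\delta^+).
\]
Since $S_i\ge L^{-M_0}$, this completes the proof of \eqref{key}.

\medskip\noindent\textbf{Step IV.} \emph{Sorting by the Hamiltonian.}
Put $c=Lb$ and let $\delta\to0$. By Lemma~\ref{lem:choice}(a), uniformly on $\cK$,
\[
R_L(b):=\frac1L\int\Phi_\gamma(Lb)\,d\varpi\longrightarrow R(b):=\int\min_i\Big(\frac{\omega_i}{\gamma(y_i)}-b_i\Big)\,d\varpi .
\]
By \eqref{key}, $\cD\p_1\cdots\p_kR_L=O(1/L)$, the derivatives now being taken in $b$. As $\cK$ is arbitrary, $\cD\p_1\cdots\p_kR=0$ in the sense of distributions on $(b_0,\infty)^q$. Hence $\cD\p_1\cdots\p_qR=0$ there.

Let $\varpi'$ be the image of $\varpi$ under $(\omega_i/\gamma(y_i)-\omega_q/\gamma(y_q))_{i<q}$. Let $b_i'=b_i-b_q$ for $i<q$; the vector $b'$ ranges over all of $\R^{q-1}$. Almost everywhere,
\[
\p_qR(b)=-\varpi'\Big(\prod_{i<q}(b_i',\infty)\Big).
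\]
Thus $\p_1\cdots\p_qR=\pm\varpi'$, as a distribution in $b'$. On such distributions $\cD$ acts either as the identity or as the derivative in the non-zero direction $(h(y_q)-h(y_i))_{i<q}$. Since $\varpi'$ has compact support, $\varpi'=0$ in both cases.

It follows that the entire function
\[
\xi\longmapsto\int\exp\Big(\mathrm i\sum_{i=1}^q\xi_i/\gamma(y_i)\Big)d\varpi
\]
vanishes when $\sum_i\xi_i/\omega_i=0$. The measure $\varpi$ does not depend on $\omega\in(n,\infty)^q$. Every real $\xi$ with $\xi_1,\dots,\xi_{q-1}>0>\xi_q$ satisfies this relation for some such $\omega$, so the function vanishes identically. Thus the image of $\varpi$ under $(\gamma(y_i))_{i\le q}$ is zero. The points $y_{k+1},\dots,y_q$ do not enter $\varpi$, and any finite set of further points can be included among them. Point evaluations generate the Borel sets of the class of functions $\gamma$. Therefore
\begin{equation}\label{almost}
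\int\varphi(\gamma)\prod_{i=1}^kI_i(F)\,d\hat\pi=0\qquad\text{for all bounded Borel }\varphi .
\end{equation}

\medskip\noindent\textbf{Step V.} \emph{Inverting the Gaussian average.}
Let $\mathsf g_\lambda(t)=t^{\lambda-1}e^{-t}/\Gamma(\lambda)$ for $t>0$, and $\mathsf g_\lambda(t)=0$ otherwise. With $e^w=(4\pi\sigma)^{-n/2}$, polar coordinates give
\[
\int_{\R^n}F\big(y,G(x,\sigma)\big)G(x,\sigma)\,dx=\int_0^\infty F(y,e^{w-t})\,\mathsf g_{n/2}(t)\,dt .
\]
Differentiate \eqref{almost} in $\sigma_1',\dots,\sigma_k'$. We find that the continuous function
\[
(w_1,\dots,w_k)\longmapsto\int\varphi(\gamma)\prod_{i=1}^kF(y_i,e^{w_i})\,d\hat\pi,
\]
which is bounded when the $w_i$ are bounded above, has zero convolution with $\mathsf g_{n/2}^{\otimes k}$. Now $\mathsf g_{n/2}*\mathsf g_{n/2}=\mathsf g_n$ is a fundamental solution of $(1+\frac d{dt})^n$, so the function itself is zero. This is \eqref{Mk} for distinct interior points and positive $z_i$. The general case follows by continuity, and the induction is complete.
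\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We run the same induction. Given the numbers $\sigma_i$, choose an integer $Z\ge4$ with $Z\ge3+(4\pi\sigma_i)^{-n/2}$ for all $i\le k$. Put $F^Z(x,z)=F(x,\min(z,Z))$. The resulting laws $\pi_1^Z,\pi_2^Z$ are of class $\mathcal A$ and satisfy the induction hypothesis, and $I_i(F^Z)=I_i(F)$. It is therefore enough to obtain \eqref{equal} for $\pi_1^Z,\pi_2^Z$ and the lotteries used above. Fix one of these lotteries, with $\delta$ small, and let $\pi$ be $\pi_1$ or $\pi_2$.

As in Step I, every lottery equilibrium of $\pi^Z$ with mass $a\le\delta^n$ satisfies $\|m-a\delta^{-n}m^s\|_Y\lesssim\delta^4$, where $m^s$ is computed with $\pi$. By \eqref{dens1} and \eqref{widths} for $\tau\le\tau_1$, and by Lemma~\ref{lem:apriori} for $\tau\ge\tau_1$, it follows that
\begin{equation}\label{cap}
m\le Z-1 .
\end{equation}

The inputs $\psi_l$ create higher densities just before the end of the game, and we bound these next. For a solution of \eqref{frozen}, direct computation shows that $w=\rho e^{\gamma u}$ satisfies
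\[
-\p_\tau w=\Delta w-2u\nabla\gamma\cdot\nabla w+\big(u^2|\nabla\gamma|^2-u\Delta\gamma-\gamma V\big)w,\qquad\p_\nu w=u\,(\p_\nu\gamma)\,w .
\]
No derivative of $u$ occurs. Compare $w$ with $\vartheta(x)\exp\big(C\int_\tau^T(1+\|V(t)\|_\infty)\,dt\big)$, where $\vartheta>0$ is smooth and $\p_\nu\vartheta/\vartheta$ is large. This bounds $\rho$ in terms of $\|\Psi\|_\infty+\|V\|_X$ alone. Hence there is an integer $Z'>Z$, independent of $l$ and of the type, such that
\begin{equation}\label{peak}
\rho_\gamma[\psi_l,V]<Z'\quad\text{whenever }\|V\|_X\le1+T\sup|F^Z| .
\end{equation}
Here and below the suprema include the type.

For $\eta>0$ with $\eta\sup|F^{Z'}|\le1$, consider the modified game whose cost is $F^Z$ for $\tau\ge\eta$ and $F^{Z'}$ for $\tau<\eta$. Its lottery equilibria with $a\le\delta^n$ lie in a compact subset of $C(Q)$ that does not depend on $\eta$. Their limit points as $\eta\to0$ are lottery equilibria of $\pi^Z$. By \eqref{cap} we can fix $\eta$ so small that all of them satisfy $m\le Z-\frac12$. They are then lottery equilibria of $\pi^Z$.

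Let $\mathcal E_l$ be the compact set of pairs $(a,m)$ such that $0\le a\le\delta^n$ and $m$ is an equilibrium of the modified game for $(\psi_l,a)$. By \eqref{peak} and Proposition~\ref{prop:lot}, for large $l$ the set $\mathcal E_l$ lies in the open set
\[
\{(a,m):\ m<Z'\text{ on }Q,\quad m<Z\text{ for }\tau\ge\eta\}.
\]
On this set the modified and the original games have the same equilibria. Thus $\mathcal E_l$ is open and closed in the set of original equilibria with $a\le\delta^n$. It contains $(0,0)$, and hence every accessible equilibrium.

The fixed-point map of the modified game has precompact range and is zero at $a=0$. By the Leray--Schauder continuation theorem \cite{Maw}, the fixed points of such a family contain a connected set joining the two ends of the parameter interval. So accessible equilibria for $(\psi_l,\delta^n)$ exist for both laws. Choose them with equal outputs, and apply Proposition~\ref{prop:lot} to the two modified games. The limits are lottery equilibria of $\pi_1^Z$ and $\pi_2^Z$ that satisfy \eqref{equal}.
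\end{proof}

\subsection{Comparison and discussion of the hypotheses}

For identical agents, the second-order linearisation already determines $\kappa$ \cite{LZ}. For mixtures, no finite order suffices. Take $F=0$ and constant $\kappa\in[1,2]$. Then $\kappa u_\theta$ and $\rho_\theta$ depend only on the product $\kappa\psi$. Two laws with the same first $k$ moments therefore have the same averaged linearisations at $\psi=0$ up to order $k$.

Three hypotheses cannot simply be dropped.
\begin{enumerate}
\item \emph{Positivity of $\kappa$.} If $\kappa\equiv0$ for all types, then $m$ solves the heat equation and $u_\theta$ is affine in $F$. The outputs depend only on the mean of $F$.
\item \emph{The condition $F(x,0)=0$.} Adding to $F$ a type-dependent constant with mean zero changes neither output.
\item \emph{Locality.} For the costs $\int K_\theta(x,y)m(y,t)\,dy$ of \cite[Theorem~2.2]{LZ}, replace $K_\theta(x,y)$ by $K_\theta(x,y)\pm k(y)$, where $\int_\Omega k=0$ and the sign is an independent fair coin. This preserves the normalisation of the kernels used there, the behaviour of all agents, and the average cost.
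\end{enumerate}

The small masses and the assumption $n\ge2$ serve only to treat the running cost. For laws of class $\mathcal A$, the average cost at any one mass, including $a=1$, determines the law of $\kappa$ in every dimension $n\ge1$. Indeed, Proposition~\ref{prop:lot} and \eqref{comp} give $\int\Phi_\gamma\,d\hat\pi=O(1)$, so $R=0$ in Step~IV with $k=0$. We do not know whether the joint law is determined at a single mass, or when $n=1$. Our terminal costs are large and rapidly oscillating, and we make no claim about stability.

\begin{thebibliography}{99}

\bibitem{AB} O. Alvarez and M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc. 204 (2010), no. 960.

\bibitem{BH} S. T. Berry and P. A. Haile, \emph{Nonparametric identification of multinomial choice demand models with heterogeneous consumers}, NBER Working Paper 15276, 2009.

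\bibitem{Ca} C. I. C\^arstea, \emph{A note on several inverse problems with generally random coefficients}, arXiv:2605.20004.

\bibitem{DLOY} L. Ding, W. Li, S. Osher and W. Yin, \emph{A mean field game inverse problem}, J. Sci. Comput. 92 (2022).

\bibitem{EZ} S. D. Eidelman and N. V. Zhitarashu, \emph{Parabolic Boundary Value Problems}, Birkh\"auser, 1998.

\bibitem{FR} M. Fosgerau and A. Ranjan, \emph{A note on identification in discrete choice models with partial observability}, MPRA Paper 76800, 2017.

\bibitem{FG} J. T. Fox and A. Gandhi, \emph{Identifying heterogeneity in economic choice models}, NBER Working Paper 15147, 2009.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.

\bibitem{KA} M. V. Klibanov and Y. Averboukh, \emph{Lipschitz stability estimate and uniqueness in the retrospective analysis for the mean field games system via two Carleman estimates}, SIAM J. Math. Anal. 56 (2024).

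\bibitem{KMMP} C. Kops, P. Manzini, M. Mariotti and I. Pasichnichenko, \emph{Identifying behavioral types}, arXiv:2602.10756.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Lee} L.-F. Lee, \emph{Identification and estimation of econometric models with group interactions, contextual factors and fixed effects}, J. Econometrics 140 (2007), 333--374.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LLZ} H. Liu, C. W. K. Lo and S. Zhang, \emph{Inverse Problems for Mean Field Games}, arXiv:2503.14914.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, \emph{Inverse problems for mean field games}, Inverse Problems 39 (2023); arXiv:2205.11350.

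\bibitem{LZ0} H. Liu and S. Zhang, \emph{On an inverse boundary problem for mean field games}, arXiv:2212.09110.

\bibitem{LZ} H. Liu and S. Zhang, \emph{Simultaneously recovering running cost and Hamiltonian in Mean Field Games system}, arXiv:2303.13096.

\bibitem{Man} C. F. Manski, \emph{Identification of endogenous social effects: the reflection problem}, Rev. Econ. Stud. 60 (1993), 531--542.

\bibitem{Maw} J. Mawhin, \emph{Leray--Schauder degree: a half century of extensions and applications}, Topol. Methods Nonlinear Anal. 14 (1999), 195--228.

\bibitem{McF} D. McFadden, \emph{Econometric models of probabilistic choice}, in Structural Analysis of Discrete Data with Econometric Applications, MIT Press, 1981, 198--272.

\bibitem{RSW} K. Ren, N. Soedjak and K. Wang, \emph{Unique determination of cost functions in a multipopulation mean field game model}, arXiv:2312.01622.

\end{thebibliography}

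\end{document}
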